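# The Measurement Cost of Knockoff-Guided Compressive Sensing: One Extra Bit per Nonzero Entry for Binary Signals at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-guided compressive sensing selects a support with a knockoff filter and then estimates the signal on that support. We determine how few measurements this strategy can use, optimizing over every model-X knockoff construction and every feature statistic. Our sharp results concern i.i.d. Gaussian $m\times n$ matrices, Gaussian noise, and signals with $s$ equal nonzero entries, under a mild growth condition on the signal-to-noise ratio (SNR). The support is uniform over all $s$-subsets with $s\ge\log n$, or over an arbitrary family when $s$ is proportional to $n$.

Let $H$ be the entropy of the support and $C$ the capacity of one measurement, both in bits. Exact recovery with finite-sample false discovery rate (FDR) control has threshold $mC=H$. For a knockoff filter at any fixed level $q<1$, the threshold for the selected set to contain the support is $mC=H+s$. Both thresholds are located to within $o(s)$ and are attained by exhaustive search. At $mC=H+bs$ with $b>0$, the optimal power of $K$ pooled filters tends to $\min\{1,Kb\}$ when $q\to0$ and $qs\to\infty$. For interval supports of linear size, knockoff filters need order $n/\log n$ measurements, whereas a polynomial-time procedure with the same FDR guarantee needs $O(\log n)$.

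## 1 Introduction

Compressive sensing (CS) recovers a sparse vector $\mathbf x\in\mathbb R^n$ from $m<n$ noisy measurements $\mathbf y=\mathbf A\mathbf x+\mathbf w$. In many applications the main object of interest is the support $S$ of $\mathbf x$, and the estimate $\hat S$ should come with a bound on its false discoveries.

Zhang and Xiong [1] propose KnockoffCS for this purpose. It obtains $\hat S$ from a knockoff filter [2, 3] and refits the signal on $\hat S$. They state three guarantees: FDR control, the inclusion $S\subseteq\hat S$ with high probability, and a reconstruction error of order $\sigma\sqrt{s\log n/m}$. Their analysis assumes that each active column is well separated from its knockoff. This leaves three questions:

- **Measurement Requirements:** How large must $m$ be before these guarantees can hold?
- **Room for Improvement:** How much can a better construction or statistic achieve?
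- **Source of the Cost:** Are additional measurements required by FDR control, or only by the use of a knockoff filter?

In this paper we answer these questions for binary signals and Gaussian matrices at high SNR. A knockoff filter can select an index only if it correctly tells the real column from its knockoff. The measurements must therefore carry one bit for each discovery, in addition to the bits that locate the support. This count is natural for independent knockoffs and error-free selection. The main work is to show that neither a different coupling of the knockoffs nor the tolerance for false discoveries lowers the cost of finding the whole support.

Our contributions are as follows. The first three hold under Assumption 1 in Section 4.

- **A Sharp Threshold:** At every fixed FDR level, support inclusion by a knockoff filter has threshold $mC=H+s$. Exact recovery with FDR control is already possible above $mC=H$.
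- **The Optimal Power:** Between these thresholds, we determine the optimal power as $q\to0$, and bound it within a factor $1.63$ at $q=0.1$. Pooling $K$ filters reduces the cost to $1/K$ bit per nonzero entry, which is optimal as $q\to0$.
- **A Limit on Reconstruction:** Between the thresholds, every estimator supported on the output of one filter has relative error bounded away from zero.
- **General Bounds and an Exponential Gap:** We give converses for other random matrices, and an example with independent Gaussian columns in which knockoff filters need $\Theta(n/\log n)$ measurements although $O(\log n)$ suffice.

## 2 Related Work

### 2.1 Information Limits of Support Recovery

Comparisons between support entropy and channel capacity are classical in CS [4, 5]. For binary signals, Gamarnik and Zadik [6] and Reeves, Xu and Zadik [7] found an all-or-nothing transition at $m\sim H/C$ for sufficiently sparse signals. We use the second-moment identity and the idea of truncation from [7], together with change-of-measure arguments from channel coding [8]. When $s=o(n)$, the term $s$ is of smaller order than $H$, so we need more than first-order accuracy.

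### 2.2 The Power of Knockoff Filters

Weinstein and coauthors [9, 10] computed the power of regularized regression statistics under Gaussian designs, and observed that adding knockoff columns makes the regression harder. Wang and Janson [11] compared knockoffs with the conditional randomization test for particular statistics. Spector and Janson [12] showed that certain constructions fail under correlation. Spector and Fithian [13] found asymptotically optimal statistics for a given construction. We use their description of a filter as a guessing game on unordered pairs of columns.

The closest negative result is due to Li and Fithian [14]. They bound the power of all *fixed-X* filters when $m\ge2n$, and exhibit correlated designs on which these filters fail while Bonferroni testing succeeds. Their obstruction comes from the spectrum of $(\mathbf A^\top\mathbf A)^{-1}$.

### 2.3 Other Routes to FDR Control

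Ren and Barber [15] combine repeated knockoff runs, and Emery and Keich [16] construct knockoffs for batches of variables. Algorithm 1 draws on both ideas. Exponential martingales for knockoff signs appear in Katsevich and Ramdas [17]. The test in Section 5.2 uses conditional likelihood ratios of the kind studied by Grünwald, Henzi and Lardy [18].

### 2.4 Discussion

To our knowledge, earlier work does not identify a measurement threshold that is optimal over both model-X constructions and statistics. The obstruction found here occurs with independent columns and $m<n$. It persists with unlimited computation and full knowledge of the signal distribution.

## 3 Knockoff-Guided Recovery: Framework and Algorithm

### 3.1 Framework Overview

Logarithms and information are in base 2, and $h$ is the binary entropy function. We observe

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\mathbf I_m),$$

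where $\mathbf A$, $\mathbf x$ and $\mathbf w$ are independent. This is the scaling of [1] multiplied by $\sqrt m/\sigma$, with $\mathbf x$ measured in units of $\sigma$. The SNR and the capacity are

$$\lambda=\frac{\mathbb E\|\mathbf A\mathbf x\|_2^2}{m},\qquad C=\tfrac12\log(1+\lambda).$$

A procedure *controls the FDR at level $q$* if $\mathbb E[|\hat S\setminus S|/(|\hat S|\vee1)]\le q$ for every fixed $\mathbf x\in\mathbb R^n$. The expectation includes the random matrix. The *power* of a procedure is $\mathbb E|\hat S\cap S|/s$, where $s=|S|$.

### 3.2 The Class of Knockoff Filters

A *knockoff filter at level* $q\in(0,1)$ has three components.

- **(K1) Construction.** The pair $[\mathbf A,\tilde{\mathbf A}]$ is independent of $(\mathbf x,\mathbf w)$. For every $D\subseteq[n]$, its law is unchanged when the columns $\mathbf A_j$ and $\tilde{\mathbf A}_j$ are swapped for all $j\in D$.
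- **(K2) Statistic.** The vector $W=W([\mathbf A,\tilde{\mathbf A}],\mathbf y)\in\mathbb R^n$ is measurable. Swapping the pairs in $D$ negates $W_j$ for $j\in D$ and leaves the other entries unchanged.
- **(K3) Selection.** The output is $\hat S=\{j:W_j\ge T\}$, where $T\in(0,\infty]$ is any data-dependent threshold such that
$$V:=|\{j:W_j\le-T\}|\le q|\hat S|.$$

The pair $[\mathbf A,\tilde{\mathbf A}]$ need not be jointly Gaussian or have independent rows. Our converses hold uniformly over filters, so they also cover randomized statistics, by conditioning on the seed.

Condition (K3) includes the unadjusted threshold of [1]. It also includes the *knockoff+* threshold, which is the smallest nonzero $t\in\{|W_j|\}$ such that

$$1+|\{j:W_j\le-t\}|\le q\,|\{j:W_j\ge t\}|,$$

or $\infty$ if there is none. Under (K1) and (K2), knockoff+ controls the FDR at level $q$ [3, Theorem 3.4].

### 3.3 Batched Knockoff Decoding

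Our positive results use the following procedure for a matrix with i.i.d. $\mathcal N(0,1)$ entries. Here $\mathcal F$ is a family of $s$-subsets of $[n]$ and $a>0$ is an amplitude.

> **Algorithm 1: Batched Knockoff Decoding**
>
> **Input:** $\mathbf y$, $\mathbf A$, $\mathcal F$, $a$, a level $q$, a number of runs $K$, and parameters $p\le1/K$ and $\beta\ge0$.
>
> 1. Independently assign each index to one of the batches $J_1,\dots,J_K$, with probability $p$ each, or to no batch. Carry out steps 2–5 for each $J=J_i$.
> 2. Draw independent columns $\tilde{\mathbf A}_j\sim\mathcal N(0,\mathbf I_m)$ for $j\in J$. Set $\tilde{\mathbf A}_j=\mathbf A_j$ for $j\notin J$.
> 3. A *candidate* is a pair $(S',D')$ with $S'\in\mathcal F$, $|S'\cap J|\le\beta s$ and $D'\subseteq S'\cap J$. Its *codeword* is $a\sum_{j\in S'\setminus D'}\mathbf A_j+a\sum_{j\in D'}\tilde{\mathbf A}_j$.
> 4. If a unique candidate $(S',D')$ has its codeword closest to $\mathbf y$, set $W_j=1$ on $(S'\cap J)\setminus D'$, $W_j=-1$ on $D'$, and $W_j=0$ elsewhere. Otherwise set $W=0$.
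> 5. Let $\hat S_i$ be the knockoff+ selection at level $q/K$.
>
> **Output:** $\hat S=\bigcup_i\hat S_i$ and $\hat{\mathbf x}=a\mathbf 1_{\hat S}$.

Each run satisfies (K1). Almost surely $J=\{j:\mathbf A_j\ne\tilde{\mathbf A}_j\}$, so $W$ is a function of $([\mathbf A,\tilde{\mathbf A}],\mathbf y)$. Swapping the pairs in $D$ relabels the candidate $(S',D')$ as $(S',D'\triangle(D\cap S'\cap J))$ and preserves its codeword, which gives (K2). Finally,

$$\frac{|\hat S\setminus S|}{|\hat S|\vee1}\le\sum_{i=1}^K\frac{|\hat S_i\setminus S|}{|\hat S_i|\vee1}.$$

Hence Algorithm 1 controls the FDR at level $q$ for every signal, even if $a$ and $\mathcal F$ are misspecified.

### 3.4 Discussions

**Remark 1 (Fixed-X Knockoffs).** The algorithm in [1] is stated with fixed-X knockoffs, while its simulations use model-X knockoffs. For a Gaussian matrix with $m<n$, only the second version is nontrivial. The fixed-X identities require $\|\mathbf A_j-\tilde{\mathbf A}_j\|_2^2=2d_j$ with $0\preceq\operatorname{diag}(d)\preceq2\mathbf A^\top\mathbf A$. Almost surely $\ker\mathbf A$ contains a vector with no zero entry. This forces $d=0$, and hence $\tilde{\mathbf A}=\mathbf A$ and $W=0$.

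## 4 Main Results

**Assumption 1 (Sensing Model).** The following hold as $n\to\infty$.

- **(A1) Matrix and Signal:** The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1)$. The signal is $\mathbf x=a\mathbf 1_S$, with $S$ uniform on a family $\mathcal F$ of $s$-subsets. Thus $\lambda=sa^2$. Write $H=\log|\mathcal F|$ and $L=\log(en/s)$.
- **(A2) Supports:** Either $\mathcal F$ consists of all $s$-subsets and $s\ge\log n$, or $\mathcal F$ is arbitrary and $\liminf s/n>0$.
- **(A3) SNR:** We have $\log\lambda=o(s)$ and $\dfrac{\lambda}{\log(1+\lambda)}\cdot\dfrac{L}{\log n}\to\infty$.
- **(A4) Level:** We have $q\to q_*\in[0,1)$ and $qs\to\infty$.
- **(A5) Measurements:** We have $(mC-H)/s\to b\in\mathbb R$.

The second condition in (A3) implies $\lambda\to\infty$. It holds whenever $\lambda\ge\log^2n$, and for $s\le n^{0.99}$ it holds whenever $\lambda\to\infty$. The parameter $b$ counts the spare bits per nonzero entry.

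Define

$$\kappa(q)=\log\frac2{1+q}+q\log\frac{2q}{1+q},\qquad \kappa(0)=1,\qquad\kappa_*=\kappa(q_*).$$

This function is continuous and positive on $[0,1)$, and $\kappa(0.1)=0.6165\ldots$

A *$K$-run procedure* is one whose output lies in the union of the outputs of $K$ level-$q$ filters applied to the same $(\mathbf A,\mathbf y)$. Let $\Pi_K$ be the supremum of the power over such procedures. We write w.h.p. for "with probability tending to one".

**Proposition 1 (Limits of Knockoff-Guided Recovery).** *Under Assumption 1:*

1. ***Unrestricted Recovery.*** *If $b<0$, every estimator has $\mathbb P(\hat S=S)\to0$. If $b>0$, some FDR-controlling procedure has $\mathbb P(\hat S=S)\to1$.*
2. ***Recovery by One Filter.*** *If $b<1$, every knockoff filter has $\mathbb P(S\subseteq\hat S)\to0$. If $b>1$, some knockoff+ filter has $\mathbb P(\hat S=S)\to1$.*
3. ***Optimal Power.*** *For fixed $K$, with $b_+=\max\{b,0\}$,*
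$$\min\{1,Kb_+\}\le\liminf\Pi_K\le\limsup\Pi_K\le\min\{1,Kb_+/\kappa_*\}.$$
*In particular, $\Pi_K\to\min\{1,Kb_+\}$ when $q\to0$.*

These statements follow from Theorems 3 and 4 below.

### 4.1 Discoveries and Channel Capacity

Our first result does not require Assumption 1.

**Theorem 2 (Information Budget).** *Let $\mathbf A$ and $\mathbf x$ have any laws with $\lambda<\infty$, and put $\Delta=mC-I(\mathbf x;\mathbf y\mid\mathbf A)$. Every knockoff filter at level $q$ satisfies*

$$\kappa(q)\,\mathbb E|\hat S|\le\Delta+\log(1+\Delta)+2.$$

We first introduce a reference law that is used throughout. Under $\mathbb Q$, the triple $(\mathbf x,\mathbf A,\tilde{\mathbf A})$ keeps its law, and $\mathbf y\sim\mathcal N(0,(1+\lambda)\mathbf I_m)$ is independent of it. Let $\varphi_v$ be the density of $\mathcal N(0,v\mathbf I_m)$ and set

$$\Lambda(\mathbf u)=\frac{\varphi_1(\mathbf y-\mathbf u)}{\varphi_{1+\lambda}(\mathbf y)}.$$

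The true law $\mathbb P$ has density $\Lambda(\mathbf A\mathbf x)$ with respect to $\mathbb Q$. Under $\mathbb P$,

$$\log\Lambda(\mathbf A\mathbf x)=mC+\frac{\log e}{2}\left(\frac{\|\mathbf y\|_2^2}{1+\lambda}-\|\mathbf w\|_2^2\right).\tag{1}$$

Let $Z$ be the average of $\Lambda(\mathbf A\mathbf x')$ over $\mathbf x'$ drawn from the prior. This is the density ratio of the observed data $(\mathbf A,\tilde{\mathbf A},\mathbf y)$. For any event $E$ and any $t>0$,

$$\mathbb P(E)\le\mathbb P(\Lambda(\mathbf A\mathbf x)>t)+t\,\mathbb Q(E).\tag{2}$$

If $E$ depends only on the observed data, then (2) also holds with $Z$ in place of $\Lambda(\mathbf A\mathbf x)$.

**Lemma 1 (Null Signs).** *Under $\mathbb Q$, the signs of the nonzero $W_j$ are independent fair coins given $|W|$. Under $\mathbb P$, the same holds for $j\notin S$ given $(\mathbf x,|W|)$. Moreover, for all $r\ge0$,*

$$\mathbb Q(|\hat S|\ge r)\le2^{-\kappa(q)r}.$$

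*Proof.* Under $\mathbb Q$, every swap preserves the joint law of $([\mathbf A,\tilde{\mathbf A}],\mathbf y)$. Under $\mathbb P$ given $\mathbf x$, this is true of swaps outside $S$. The first two claims follow from (K2).

Now work under $\mathbb Q$ and condition on $|W|$. List the nonzero entries by decreasing magnitude, breaking ties by index. Starting from 1, multiply by $2/(1+q)$ at each positive entry and by $2q/(1+q)<1$ at each negative entry. The running product is a nonnegative martingale. By (K3), after $|\hat S|+V$ steps it is at least $2^{\kappa(q)|\hat S|}$. The maximal inequality gives the tail bound. ∎

*Proof of Theorem 2.* By (1), $\mathbb E\log\Lambda(\mathbf A\mathbf x)=mC$. Also $I(\mathbf x;\mathbf y\mid\mathbf A)=\mathbb E\log(\Lambda(\mathbf A\mathbf x)/Z)$. Hence $\Delta=\mathbb E\log Z$ is the relative entropy between the two laws of the observed data.

Put $\mu=\kappa(q)\mathbb E|\hat S|$. For $0<t<1$, the Donsker–Varadhan inequality and Lemma 1 give

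$$t\mu\le\Delta+\log\mathbb E_{\mathbb Q}2^{t\kappa(q)|\hat S|}\le\Delta+\log\frac1{1-t}.$$

We may assume $\mu>1$. Taking $t=1/2$ gives $\mu\le2\Delta+2$. Taking $t=1-1/\mu$ gives $\mu\le\Delta+1+\log\mu$. Substituting the first bound into the second proves the theorem. ∎

### 4.2 Optimal Power and the Number of Runs

**Theorem 3 (Power).** *Under Assumption 1:*

*(a) For every sequence of knockoff filters and every $\varepsilon>0$, we have $|\hat S|\le(b_+/\kappa_*+\varepsilon)s$ w.h.p.*

*(b) For $b>0$ and fixed $K$, Algorithm 1 with suitable parameters has power tending to $\min\{1,Kb\}$. If $Kb>1$, it returns $S$ w.h.p.*

*(c) For $b<0$, every estimator has $\mathbb P(\hat S=S)\to0$.*

We begin with some consequences of the assumption. There is a constant $c_1>0$ such that, for every $S\in\mathcal F$ and $0\le k\le s$,

$$|\{S'\in\mathcal F:|S\cap S'|\ge k\}|\le2^Hg_k,\qquad g_k:=2^{-(kL-c_1s)_+}.\tag{3}$$

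For the family of all subsets, the proportion of such $S'$ is at most $\binom sk(s/n)^k\le2^{3s-kL}$, so $c_1=3$ works. In the other case $L$ is bounded, and $c_1=\sup L$ gives $g_k=1$.

Taking $k=s$ in (3) gives $H\ge s(L-c_1)_+$. We also have $H\le sL$, $1\le L=O(s)$ and $C\to\infty$. Therefore

$$m=o(sL),\qquad m=o(s^2),\qquad\text{and, if }b>0,\quad mC\ge c_0sL\tag{4}$$

for some constant $c_0>0$ and all large $n$. Both terms inside the parentheses in (1) are $\chi^2_m$ variables, so

$$\log\Lambda(\mathbf A\mathbf x)=mC+o_{\mathbb P}(s).\tag{5}$$

The next two lemmas control pairs of codewords.

**Lemma 2 (Two Codewords).** *Let $\mathbf u$ and $\mathbf u'$ each be $a$ times a sum of $s$ distinct vectors from one collection of i.i.d. $\mathcal N(0,\mathbf I_m)$ vectors. Suppose that the sums share exactly $k=s-\ell$ vectors. If $\mathbf y\sim\mathcal N(0,(1+\lambda)\mathbf I_m)$ is independent of the collection, then*

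$$\mathbb E[\Lambda(\mathbf u)\Lambda(\mathbf u')]=\Big(1-\frac{ka^2}{1+\lambda}\Big)^{-m},\qquad \mathbb E\sqrt{\Lambda(\mathbf u)\Lambda(\mathbf u')}=\Big(1+\frac{\ell a^2}2\Big)^{-m/2}.$$

*For $k<s$, the first expression is at most $(1-k/s)^{-m}$.*

*Proof.* Both expectations factor over rows, so take $m=1$. Put $\tau=1+\lambda$ and $v=ka^2$, and let $z\sim\mathcal N(0,v)$ be the shared part of the sums. Integrating out the unshared parts turns the first expectation into

$$\mathbb E\int\frac{\varphi_{\tau-v}(y-z)^2}{\varphi_\tau(y)}\,dy=\frac{\tau}{\sqrt{\tau^2-v^2}}\,\mathbb Ee^{z^2/(\tau+v)}=\frac\tau{\tau-v}.$$

The second expectation equals $\mathbb Ee^{-(u-u')^2/8}$, where $u-u'\sim\mathcal N(0,2\ell a^2)$. ∎

**Lemma 3 (Near and Far Pairs).** *Under Assumption 1 with $b>0$, there is a constant $\alpha\in(0,1)$ such that*

$$\sum_{1\le\ell\le\alpha s}\binom s\ell\binom{2n}\ell\Big(1+\frac{\ell a^2}2\Big)^{-m/2}\to0,\tag{6}$$

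$$\max_{0\le k\le(1-\alpha)s}g_k\,(1-k/s)^{-m}\le2^{o(s)}.\tag{7}$$

*Proof.* Put $t=\ell/s\ge1/s$, and define

$$d(t)=L+\log\frac{2e}{t^2},\qquad\psi(t)=\frac{\log(1+t\lambda/2)}{t\log(1+\lambda)}.$$

By (4) and the bound $\binom r\ell\le(er/\ell)^\ell$, the $\ell$-th term of (6) is at most $2^{\ell(d(t)-c_0L\psi(t))}$. The function $\psi$ is decreasing. Moreover, $d(t)/L\le4+2\log(1/t)$ and $d(t)=O(\log n)$.

Choose $\alpha$ so that $c_0/(3t)\ge8+4\log(1/t)$ for all $0<t\le\alpha$. For large $n$, we have $c_0\psi(t)\ge2d(t)/L$ throughout $1/s\le t\le\alpha$, as three cases show.

- If $t\ge\lambda^{-1/2}$, then $\psi(t)\ge1/(3t)$, and the choice of $\alpha$ applies.
- If $\lambda^{-1}\le t\le\lambda^{-1/2}$, then $\psi(t)\ge\sqrt\lambda/3$, while $d(t)/L\le4+2\log\lambda$.
- If $t\le\lambda^{-1}$, then $\psi(t)\ge\lambda\log(3/2)/\log(1+\lambda)$, which dominates $(\log n)/L$ by (A3).

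Thus the $\ell$-th term is at most $2^{-\ell d(t)}\le(\ell/s)^{2\ell}\le\alpha^{2\ell}$. Dominated convergence gives (6).

For $k\le(1-\alpha)s$, we have $-m\log(1-k/s)\le\eta kL$, where $\eta=m\log e/(\alpha sL)$ tends to zero by (4). Once $\eta\le1$,

$$\eta kL-(kL-c_1s)_+\le\eta c_1s=o(s),$$

which proves (7). ∎

**Lemma 4 (Decoding).** *Suppose Assumption 1 holds and $0\le\beta<b$ is fixed. Condition on a batch $J$ and a support $S$ with $|S\cap J|\le\beta s$. Then $(S,\emptyset)$ is w.h.p. the unique closest candidate in Algorithm 1, uniformly in $J$ and $S$.*

*Proof.* The closest codeword maximizes $\Lambda(\cdot)$. Write $\Lambda$ for its value at the true codeword, and $\Lambda'$ for its value at a rival that shares $k=s-\ell$ columns with the true one. All columns available to candidates are independent, so Lemma 2 applies.

For $1\le\ell\le\alpha s$, there are at most $\binom s\ell\binom{2n}\ell$ such rivals. Each satisfies

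$$\mathbb P(\Lambda'\ge\Lambda)=\mathbb E_{\mathbb Q}[\Lambda\mathbf 1\{\Lambda'\ge\Lambda\}]\le\mathbb E_{\mathbb Q}\sqrt{\Lambda\Lambda'}.$$

By (6), w.h.p. none of them has $\Lambda'\ge\Lambda$.

For $k<(1-\alpha)s$, there are at most $2^{H+\beta s}g_k$ rivals, by (3). Put $\zeta=(b-\beta)/2$. Markov's inequality gives

$$\mathbb P(\Lambda'\ge2^{mC-\zeta s})\le2^{-mC+\zeta s}\,\mathbb E_{\mathbb Q}[\Lambda\Lambda'].$$

By (7), the sum of these probabilities is at most $2^{H+\beta s-mC+\zeta s+o(s)}=2^{-\zeta s+o(s)}$. Finally, $\Lambda>2^{mC-\zeta s}$ w.h.p. by (5), and the law of $\Lambda$ does not depend on $J$ or $S$. ∎

We also use a **padding argument**. A filter for $m$ rows defines a filter for any larger number of rows: copy the additional rows of $\mathbf A$ into $\tilde{\mathbf A}$, and ignore the additional measurements. Since $C=o(s)$, a converse for filters at one value of $b$ also holds at every smaller value.

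*Proof of Theorem 3.* (a) By padding, we may assume $b>0$. The posterior of the support given $(\mathbf A,\mathbf y)$ is

$$\pi(S')=2^{-H}\Lambda(a\mathbf A\mathbf 1_{S'})/Z.$$

Lemma 4 with $J=\emptyset$ shows that its mode equals $S$ w.h.p. Hence $\mathbb E\max_{S'}\pi(S')\to1$, and so $\pi(S)\ge1/2$ w.h.p. By (5),

$$\log Z\le mC-H+o_{\mathbb P}(s)=bs+o_{\mathbb P}(s).$$

For any $\zeta>0$, inequality (2) and Lemma 1 now give

$$\mathbb P\big(\kappa(q)|\hat S|\ge(b+2\zeta)s\big)\le\mathbb P\big(Z>2^{(b+\zeta)s}\big)+2^{-\zeta s}\to0.$$

(b) Fix $0<p\le1/K$ with $p<b$, and take $\beta\in(p,b)$. For every batch, $|S\cap J_i|=(p+o_{\mathbb P}(1))s$. By Lemma 4, run $i$ w.h.p. produces $W=\mathbf 1_{S\cap J_i}$. Since $qs\to\infty$, knockoff+ then selects exactly $S\cap J_i$. The power therefore tends to $Kp$.

If $Kb>1$, take $p=1/K$. The batches cover $[n]$, so $\hat S=S$ w.h.p. Otherwise, let $p$ increase to $b$ sufficiently slowly.

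(c) Every estimator satisfies $\mathbb Q(\hat S=S)\le2^{-H}$. Apply (2) with $t=2^{mC+|b|s/2}$ and use (5). ∎

**Remark 2 (Power Zero against Exact Recovery).** Take $m=\lceil(H+2s/K)/C\rceil$ in part (b), and let $K\to\infty$ sufficiently slowly. The resulting sequence has $b=0$. Along it, an FDR-controlling procedure recovers $S$ w.h.p., while every single knockoff filter has power tending to zero.

### 4.3 Support Inclusion at a Fixed FDR Level

At a fixed level, Theorem 3 rules out full power only for $b<\kappa_*$, and $\kappa(q)\to0$ as $q\to1$. The next theorem shows that the whole bit is nevertheless required.

**Theorem 4 (A Full Bit at Every Level).** *Suppose Assumption 1 holds with $b<1$. There is $\gamma>0$, depending only on $b$ and $q_*$, such that every sequence of knockoff filters satisfies*

$$\mathbb P\big(|\hat S\cap S|\ge(1-\gamma)s\big)\to0.$$

The difficulty is that (K1) does not determine the joint law of a column and its own knockoff. We therefore compare only those codewords that never use opposite members of a pair.

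*Proof.* By padding, assume $0<b<1$. Set

$$M=\frac2{\kappa_*},\qquad\delta=\frac1{8M},\qquad\zeta=\frac{1-b}2,\qquad c=\frac{\min\{\delta,\zeta\}}2,$$

and choose $\gamma\in(0,1/2)$ with $h(\gamma)=c/4$.

**Step 1: Hiding the real columns.** Draw $\xi\in\{0,1\}^n$ uniformly and independently of everything else. Form $\mathbf B=[\mathbf B^0,\mathbf B^1]$ from $[\mathbf A,\tilde{\mathbf A}]$ by swapping the pairs with $\xi_j=1$. By (K1), $\mathbf B$ has the law of $[\mathbf A,\tilde{\mathbf A}]$ and is independent of $(\xi,S,\mathbf w)$.

An *oriented support* is a set $\theta=\{(j,i_j):j\in S'\}$ with $S'\in\mathcal F$ and $i_j\in\{0,1\}$. There are $N=2^{H+s}$ of them. Put

$$\mathbf u_\theta=a\sum_{(j,i)\in\theta}\mathbf B_j^i,\qquad\Lambda_\theta=\Lambda(\mathbf u_\theta),\qquad Z_B=\frac1N\sum_\theta\Lambda_\theta.$$

The true oriented support $\theta^*=\{(j,\xi_j):j\in S\}$ is uniform and independent of $(\mathbf B,\mathbf w)$, and $\mathbf y=\mathbf u_{\theta^*}+\mathbf w$. Thus $Z_B$ is the density ratio of $(\mathbf B,\mathbf y)$ under $\mathbb P$ and $\mathbb Q$. The posterior of $\theta^*$ given $(\mathbf B,\mathbf y)$ is $\nu(\theta)=\Lambda_\theta/(NZ_B)$.

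Call $\theta$ *typical* if $\Lambda_\theta\le2^{mC+\zeta s}$. By (5), $\theta^*$ is typical w.h.p. Call $\theta$ and $\theta'$ *compatible* if no index occurs in $\theta\cup\theta'$ with both orientations. In that case, (K1) implies that the columns indexed by $\theta\cup\theta'$ are i.i.d. standard Gaussian vectors, so Lemma 2 applies.

**Step 2: Overlapping compatible pairs have little posterior mass.** Let $\Gamma$ be the sum of $\nu(\theta)\nu(\theta')$ over ordered compatible pairs of typical oriented supports with $|\theta\cap\theta'|\ge\delta s$. We claim that

$$\Gamma\le2^{-cs}\quad\text{w.h.p.}\tag{8}$$

Changing measure gives

$$\mathbb E_{\mathbb P}[\Gamma Z_B]=\mathbb E_{\mathbb Q}[\Gamma Z_B^2]=\frac1{N^2}\sum_{\substack{\theta,\theta'\text{ compatible}\\|\theta\cap\theta'|\ge\delta s}}\mathbb E_{\mathbb Q}\big[\Lambda_\theta\Lambda_{\theta'}\mathbf 1\{\text{both typical}\}\big].$$

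Fix $\theta$. A compatible $\theta'$ has no freedom of orientation on the common indices. By (3), the number of compatible $\theta'$ with overlap $k$ is therefore at most $2^Hg_k2^{s-k}=Ng_k2^{-k}$. By Lemma 2 and (7), the overlaps $\delta s\le k<(1-\alpha)s$ contribute at most

$$\sum_{\delta s\le k<(1-\alpha)s}2^{-k}g_k(1-k/s)^{-m}\le2^{-\delta s+o(s)}.$$

For the remaining overlaps, typicality gives $\Lambda_\theta\Lambda_{\theta'}\le2^{mC+\zeta s}\sqrt{\Lambda_\theta\Lambda_{\theta'}}$. At most $\binom s\ell\binom{2n}\ell$ choices of $\theta'$ have overlap $s-\ell$, and the diagonal term has $\mathbb E_{\mathbb Q}\Lambda_\theta=1$. By Lemma 2 and (6), these overlaps contribute at most

$$N^{-1}2^{mC+\zeta s}(1+o(1))=2^{-\zeta s+o(s)}.$$

Hence $\mathbb E_{\mathbb P}[\Gamma Z_B]\le2^{-2cs+o(s)}$. Since $Z_B$ is a density ratio, $\mathbb P(Z_B\le1/s)\le1/s$. Markov's inequality now gives (8).

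**Step 3: A successful filter produces a short list.** Put $W'=W(\mathbf B,\mathbf y)$, so that $W_j=(-1)^{\xi_j}W_j'$. Define

$$U=\big\{j:W_j'\ne0,\ |\{i:|W_i'|\ge|W_j'|\}|\le Ms\big\},\qquad\mathcal G=\big\{(j,\mathbf 1\{W_j'<0\}):j\in U\big\}.$$

The list $\mathcal G$ depends only on $(\mathbf B,\mathbf y)$, and $|\mathcal G|\le Ms$.

By Theorem 3(a), w.h.p. $|\hat S|+V\le2|\hat S|\le Ms$, and then $\hat S\subseteq U$. Every $j\in\hat S$ has $W_j>0$, which means $\xi_j=\mathbf 1\{W_j'<0\}$. Thus $|\theta^*\cap\mathcal G|\ge|\hat S\cap S|$ w.h.p.

Let $\Theta$ be the set of typical $\theta$ with $|\theta\cap\mathcal G|\ge(1-\gamma)s$. It is determined by $(\mathbf B,\mathbf y)$, so

$$\mathbb P\big(|\hat S\cap S|\ge(1-\gamma)s\big)\le\mathbb E\,\nu(\Theta)+o(1).\tag{9}$$

**Step 4: A short list forces overlapping compatible pairs.** Fix $(\mathbf B,\mathbf y)$ with $\nu(\Theta)>0$. Draw $\omega\in\{0,1\}^n$ with independent coordinates. For $j\in U$, let $\omega_j$ agree with $\mathcal G$ with probability $1-\gamma$. For $j\notin U$, let $\omega_j$ be uniform.

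Each $\theta\in\Theta$ agrees with $\omega$ on all its indices with probability at least

$$(1-\gamma)^{|\theta\cap\mathcal G|}\,\gamma^{\,s-|\theta\cap\mathcal G|}\ge2^{-sh(\gamma)}.$$

Hence there is an $\omega$ for which the set $\Theta_\omega\subseteq\Theta$ of agreeing members has $\nu(\Theta_\omega)\ge2^{-sh(\gamma)}\nu(\Theta)$.

Draw $\theta$ and $\theta'$ independently from $\nu$ conditioned on $\Theta_\omega$. They are typical and compatible. By Cauchy–Schwarz,

$$\mathbb E|\theta\cap\theta'|\ge\sum_{z\in\mathcal G}\Pr(z\in\theta)^2\ge\frac{(s/2)^2}{Ms}=2\delta s.$$

The overlap never exceeds $s$, so it is at least $\delta s$ with probability at least $\delta$. Consequently,

$$\Gamma\ge\delta\,\nu(\Theta_\omega)^2\ge\delta\,2^{-cs/2}\,\nu(\Theta)^2.$$

By (8), $\nu(\Theta)\to0$ in probability. Substituting into (9) completes the proof. ∎

### 4.4 Reconstruction Error

**Corollary 5 (Error of Any Refit).** *Suppose Assumption 1 holds with $0<b<1$. Let $\hat{\mathbf x}$ be any estimator that vanishes outside the output of a knockoff filter. Then*

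$$\|\hat{\mathbf x}-\mathbf x\|_2^2\ge\gamma\|\mathbf x\|_2^2\quad\text{w.h.p.},\qquad\text{while}\qquad\frac{s\log n}{m}=o(\|\mathbf x\|_2^2).$$

*Proof.* The first claim follows from $\|\hat{\mathbf x}-\mathbf x\|_2^2\ge a^2|S\setminus\hat S|$ and Theorem 4. By (4) and (A3), $s\log n/m\le C\log n/(c_0L)=o(\lambda)$, and $\lambda=\|\mathbf x\|_2^2$. ∎

In this range, no construction, statistic or refitting rule based on one filter attains the error rate stated in [1]. With the same measurements, Algorithm 1 with $K>1/b$ returns $\mathbf x$ exactly w.h.p.

### 4.5 Other Measurement Matrices

For exact recovery, the extra bit is also necessary for any other matrix law under which the received energy does not appreciably exceed its mean.

**Theorem 6 (Arbitrary Matrix Laws).** *Let $\mathbf x=a\mathbf 1_S$, with $S$ uniform on any family of $2^H$ sets of size $s\to\infty$. Let $\mathbf A$ have any law such that $\|\mathbf A\mathbf x\|_2^2\le\lambda(m+o_{\mathbb P}(s))$, and suppose $m=o(s^2)$. If $\limsup(mC-H)/s<1$, then every knockoff filter, at any level, has $\mathbb P(\hat S=S)\to0$.*

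*Proof.* We have $\|\mathbf w\|_2^2=m+o_{\mathbb P}(s)$ and $\langle\mathbf A\mathbf x,\mathbf w\rangle=O_{\mathbb P}(\sqrt{\lambda(m+s)})$. Hence $\|\mathbf y\|_2^2/(1+\lambda)\le m+o_{\mathbb P}(s)$, and (1) gives $\log\Lambda(\mathbf A\mathbf x)\le mC+o_{\mathbb P}(s)$.

Put $r=\lceil\sqrt s\rceil$. If $\hat S=S$ and $V\ge r$, then the $r$ largest entries of $W$ outside $S$, ordered by magnitude, are all negative. By Lemma 1, this has $\mathbb P$-probability at most $2^{-r}$.

Under $\mathbb Q$, the support is independent of the filter. If $|\hat S|=s$ and $V=v$, then exactly $v$ of the first $s+v$ signs are negative. Lemma 1 gives

$$\mathbb Q(\hat S=S,\ V<r)\le2^{-H}\sum_{v<r}\binom{s+v}v2^{-s-v}\le2^{-H-s+o(s)}.$$

Apply (2) with $t=2^{mC+\zeta s}$ for a sufficiently small constant $\zeta>0$. ∎

## 5 Examples

Both examples use a standard Gaussian matrix, $a=\sqrt2$ and $q=0.1$. All figures are computed from the theorems.

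### 5.1 Unstructured Supports

Let $\mathcal F$ consist of all subsets of size $s=\lfloor n/10\rfloor$. Then $H\sim h(0.1)n\approx0.469n$ and $C\sim\frac12\log n$. Exact recovery with FDR control has threshold approximately $0.938\,n/\log n$. Support inclusion by the best knockoff filter has threshold approximately $1.138\,n/\log n$, which is 21% larger.

For unstructured supports with $s=o(n)$, the relative gap $s/H$ tends to zero. The extra bit is then a second-order cost.

### 5.2 Interval Supports

For structured supports, the extra bit can dominate. We compare knockoff filters with a procedure that tests one coordinate at a time. Define

$$e_j=2^{-H}\sum_{S'\in\mathcal F:\,j\in S'}\frac{\varphi_1(\mathbf y-a\mathbf A\mathbf 1_{S'})}{\varphi_{1+a^2}(\mathbf y-a\mathbf A\mathbf 1_{S'\setminus\{j\}})},\qquad\hat S_e=\{j:e_j\ge n^2/q\}.$$

**Theorem 7 (Coordinatewise Testing).** *Let $\mathbf A$ have i.i.d. $\mathcal N(0,1)$ entries, and let $a>0$, $q\in(0,1)$ and $\mathcal F$ be arbitrary. For every $\mathbf x\in\mathbb R^n$, the probability that $\hat S_e$ contains a false discovery is at most $q/n$. If $\mathbf x=a\mathbf 1_S$ with $S\in\mathcal F$, then*

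$$\mathbb P(\hat S_e\ne S)\le\frac qn+s\left(\frac{2^Hn^2}q\right)^{1/2}\Big(1+\frac{a^2}2\Big)^{-m/4}.$$

*Proof.* If $x_j=0$, then $\mathbf A_j$ is independent of $\mathbf y$ and the other columns. Averaging each numerator over $\mathbf A_j$ gives its denominator, so $\mathbb Ee_j\le1$. Markov's inequality and a union bound prove the first claim.

For $j\in S$, we have $e_j\ge2^{-H}R$, where $R=\varphi_1(\mathbf w)/\varphi_{1+a^2}(\mathbf w+a\mathbf A_j)$. In each row, the quadratic form $w_i^2-(w_i+aA_{ij})^2/(1+a^2)$ has eigenvalues $\pm a/\sqrt{1+a^2}$. Therefore

$$\mathbb ER^{-1/2}=\left(\frac{1+a^2}{(1+3a^2/4)^2}\right)^{m/4}\le\Big(1+\frac{a^2}2\Big)^{-m/4}.$$

Apply Markov's inequality to $R^{-1/2}$ and sum over $j\in S$. ∎

Now let $\mathcal F$ be the family of intervals of length $s=\lfloor n/10\rfloor$, so that $H\le\log n$. The set $\hat S_e$ can be computed in polynomial time, controls the FDR, and equals $S$ w.h.p. when $m=\lceil11\log n\rceil$. By Proposition 1, the support inclusion threshold of the best knockoff filter is

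$$m=(1+o(1))\,\frac{n}{5\log n}.$$

Every filter has power tending to zero when $m=o(n/\log n)$.

The gap is already large at finite size. Take $n=2^{20}$, intervals of length $s=10^5$, and $m=240$. Theorem 7 gives exact recovery with probability above $0.999$. Since $\Delta\le mC<2114$, Theorem 2 shows that every knockoff filter makes fewer than 3500 discoveries in expectation, so its power is below 3.5%.

## 6 Discussion and Conclusions

For binary signals and Gaussian matrices under Assumption 1, we have found the limit of improving knockoff-guided compressive sensing through the construction or the statistic. Support inclusion costs one bit per nonzero entry beyond the entropy of the support, at every fixed FDR level, and independent knockoffs already attain this threshold. The cost comes from using a single filter. Spreading the knockoffs over $K$ runs divides it by $K$ and preserves finite-sample FDR control.

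Several questions remain. At a fixed level $q>0$, we determine where positive power and full power begin, but not the exact curve between them. For continuous amplitudes or bounded SNR, Theorem 2 applies, but we prove no matching upper bound on the number of measurements. Algorithm 1 uses exhaustive search, so the threshold for efficient filters is also open. Group knockoffs control a different error rate and are not covered by our converses.
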